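# A Short Accuracy Proof for Divide-and-Conquer Matrix Mechanisms via Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix mechanisms release unbiased answers to linear queries under differential privacy. He et al. recently introduced QuerySmasher, which cuts a high-dimensional workload into small subworkloads and optimizes each one separately. Their main theorem says that no splittable mechanism that respects residual spaces has smaller weighted sum squared error. This class contains ResidualPlanner, ResidualPlanner+, and Weighted Fourier Factorizations.

In this paper, we give a short proof of all three parts of that theorem. The original proof computes the competitor's optimal reconstruction from pseudoinverses of Kronecker products. We never compute it. We apply the query decomposition to the equation stating that the competitor is unbiased, and read the theorem off the resulting identity.

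We also show that neither hypothesis can be dropped, and that the same proof covers non-orthogonal decompositions.

## 1 Introduction

Statistics computed from confidential records must be perturbed before publication, and differential privacy [2] specifies how much perturbation suffices. For linear queries, a standard tool is the matrix mechanism [3, 10]. It measures well-chosen strategy queries with noise and combines the measurements into unbiased answers.

The best strategy solves a semidefinite program [16] whose size is exponential in the number of attributes. Scalable methods therefore exploit the fact that a typical query involves few attributes. ResidualPlanner (RP) [13], ResidualPlanner+ (RP+) [12], and Weighted Fourier Factorizations (WFF) [9] do so with prescribed bases. QuerySmasher, due to He et al. [6], instead solves one small program for each relevant set of attributes. The accuracy theorem of [6, Section 7] shows that it is at least as accurate as all three methods on every workload.

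In this paper, we reprove that theorem from a single observation. *In any unbiased linear estimate of a query, the terms that come from one residual space already form an unbiased estimate of the corresponding subquery.*

The paper makes two contributions:

- We give a self-contained proof of the whole theorem. It uses a three-line lemma on averages, an exchange of coefficients, the fact that an orthogonal projection does not increase length, and the Cauchy–Schwarz inequality.
- We delimit the theorem with two small examples, and extend it to decompositions based on non-uniform averages.

Sections 2 and 3 fix notation and background, and Section 4 credits earlier work. Section 5 outlines the argument and compares it with the original. Section 6 recalls the algorithm, and Section 7 contains the theorem and its complete proof. The examples are in Section 8, conclusions in Section 9, and the extension in the appendix.

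## 2 Notation

We write $\otimes$ for the Kronecker product, $\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean norm.

**Data.** A record $r=(r_1,\dots,r_k)$ has $k$ attributes, and attribute $i$ takes one of $d_i$ values. A dataset $\mathcal D$ is a finite collection of records, with vector of counts $x$.

**Marginals.** For $\mathcal A\subseteq\{1,\dots,k\}$, the marginal $x_{\mathcal A}$ is the column vector that counts records by their values on $\mathcal A$.

**Linear Queries.** We regard a linear query as a real function $q$ on records, with answer $\sum_{r\in\mathcal D}q(r)$. If $q$ depends only on the attributes in $\mathcal A$, we identify it with its table of values, written as a row vector. Its answer is then $q\,x_{\mathcal A}$. Row vectors over different marginals are added as functions on records. A workload is a finite list of queries with weights $w_q\ge0$.

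**Averages.** Let $E_i$ average a function over attribute $i$:
$$(E_if)(r)=\frac1{d_i}\sum_a f(r_1,\dots,r_{i-1},a,r_{i+1},\dots,r_k).$$
These operators commute, and $E_if=f$ exactly when $f$ does not depend on attribute $i$.

## 3 Background

**Differential Privacy.** Privacy enters the theorem only through the following quantity.

**Definition 1** ([14]). A *Gaussian linear mechanism* outputs $Bx+N(0,\Sigma)$ with $\Sigma$ positive definite. The rows of $B$ are its *strategy queries*. Its *cost matrix* is $B^\top\Sigma^{-1}B$, and its *privacy cost* is the largest diagonal entry of that matrix.

The same definition applies with $x_{\mathcal A}$ in place of $x$. When several mechanisms run with independent noise, their cost matrices, written over a common domain, add. Privacy cost $\beta$ guarantees $\sqrt\beta$-Gaussian differential privacy [1, 14].

**Matrix Mechanisms.** A matrix mechanism runs independent Gaussian linear mechanisms and estimates queries linearly from their joint output $z=Bx+N(0,\Sigma)$. By considering one-record datasets, we see that an estimate $uz$ is unbiased for $q$ if and only if
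$$q=uB\quad\text{as functions on records.}\tag{1}$$
The mechanism *can answer* $q$ if such a row vector $u$ exists. As in the proof in [6], it then uses an unbiased linear estimate of minimum variance. Its *error* on a workload is
$$\mathrm{Err}=\sum_q w_q\operatorname{Var}(\text{estimate of }q).$$

## 4 Related Work

The matrix mechanism is due to Li et al. [10], and Edmonds et al. [3] studied it as a factorization problem. Yuan et al. [16] optimize it exactly in low dimensions, while HDMM [11] reaches larger domains by restricting the strategy. Residual spaces were introduced with RP [13] and reused in RP+ [12]. Lebeda et al. [9] gave a simpler optimality proof for marginal workloads using the Fourier basis. Their exact optimality results concern marginal and product queries, whereas the theorem studied here allows arbitrary workloads and restricts the competitor.

The closest work is [6], which contains the only earlier proof we know of. The algorithm, the definitions, and the theorem are from that paper. We also keep two devices from its proof: whitening and stacking the competitor's measurements, and using their normalized cost matrix as a feasible solution. Its proof sketch already points to linear independence between subworkloads as the reason the theorem holds.

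Our tools are classical. The query decomposition is the ANOVA, or Hoeffding–Efron–Stein, decomposition [4, 7]. Lemma 1 is the usual argument for its uniqueness, which Kuo et al. [8] treat for general commuting projections. Descriptions of residuals by operations on arrays appear in [5, 6]. Cauchy–Schwarz is the standard justification for square-root budget allocation, and related allocations appear in [9, 12, 15]. Our contribution is the shorter derivation, which applies these tools to Equation 1 and so avoids solving the reconstruction problem.

## 5 Overview of the Proof

Group the competitor's measurements by residual space, with strategy matrix $B_{\mathcal S}$ for the attribute set $\mathcal S$. Unbiasedness says that $q=\sum_{\mathcal S}u_{\mathcal S}B_{\mathcal S}$. The operation that produces the subquery $q_{\Rightarrow\mathcal A}$ fixes the term $\mathcal S=\mathcal A$ and annihilates the others. Hence
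$$q_{\Rightarrow\mathcal A}=u_{\mathcal A}B_{\mathcal A}.$$
The competitor has thus supplied a factorization of each subworkload, and QuerySmasher's solver does at least as well on each. One inequality combines these comparisons.

Table 1 shows what this saves.

**Table 1: The two proofs compared.**

| Task | Proof in [6, Appendix B] | Proof in Section 7 |
|---|---|---|
| Separate the measurements | Lift them to the full domain, prove orthogonality, and determine which groups must occur | Lemma 1 |
| Find the optimal reconstruction | Invoke least squares, split a pseudoinverse across groups, and factor the pseudoinverse of a product | Not computed; minimality is used in one exchange |
| Recognize the subqueries | Compute a Kronecker pseudoinverse and a four-case product | Apply their definition to Equation 1 |
| Compare errors | Replace the strategies, then the budgets, using an allocation lemma from [12] | Evaluate the objective and apply Cauchy–Schwarz |

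## 6 The QuerySmasher Algorithm

This section restates the algorithm of [6] in the notation of Section 2.

### 6.1 Query Decomposition

The subquery of $q$ on $\mathcal A$ is obtained by averaging over each attribute outside $\mathcal A$ and centering along each attribute in $\mathcal A$:
$$q_{\Rightarrow\mathcal A}=P_{\mathcal A}q,\qquad P_{\mathcal A}=\prod_{i\in\mathcal A}(I-E_i)\prod_{i\notin\mathcal A}E_i.\tag{2}$$
This is the tensor description in [6, Section 6.2]. The subquery depends only on the attributes in $\mathcal A$, so it is a row vector over $x_{\mathcal A}$. The *subworkload on $\mathcal A$* consists of the subqueries $q_{\Rightarrow\mathcal A}$, each with the weight $w_q$ of its parent.

If $\mathcal A$ contains an attribute that $q$ does not use, then $q_{\Rightarrow\mathcal A}=0$. The algorithm does not list these zero subqueries. We include them, since they affect neither the error nor the program below.

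### 6.2 Optimizing a Subworkload

For each $\mathcal A$, the algorithm solves
$$\begin{aligned}L_{\mathcal A}=\min_V\ &\sum_q w_q\;q_{\Rightarrow\mathcal A}\,V^\dagger\,q_{\Rightarrow\mathcal A}^\top\\ \text{s.t. }&V\succeq0,\quad V[j,j]\le1\text{ for all }j,\\&\text{every }q_{\Rightarrow\mathcal A}\text{ lies in the row space of }V.\end{aligned}\tag{3}$$
This is the program of [6, Section 6.3], with its trace objective written query by query.

Given an optimal $V=R^\top R$, the algorithm measures $z=Rx_{\mathcal A}+N(0,\sigma_{\mathcal A}^2I)$ and estimates each subquery by $q_{\Rightarrow\mathcal A}R^\dagger z$. Since $R^\dagger(R^\dagger)^\top=V^\dagger$, the error on the subworkload is $\sigma_{\mathcal A}^2L_{\mathcal A}$. The privacy cost is at most $1/\sigma_{\mathcal A}^2$. Like the proof in [6], we analyze the optimal solution itself, without the optional re-projection of $R$ mentioned there.

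### 6.3 Assembling the Solution

If $L_{\mathcal A}=0$, every subquery on $\mathcal A$ of positive weight is zero, so that subworkload contributes no error and is skipped. For the others, given a budget $\beta>0$, the algorithm sets
$$\sigma_{\mathcal A}^2=\frac{\sum_{\mathcal S}\sqrt{L_{\mathcal S}}}{\beta\sqrt{L_{\mathcal A}}}.$$
The privacy costs then sum to at most $\beta$. Each query is answered by adding the independent estimates of its subqueries, so
$$\mathrm{Err}(\text{QuerySmasher})=\sum_{\mathcal A:\,L_{\mathcal A}>0}\sigma_{\mathcal A}^2L_{\mathcal A}=\frac1\beta\Big(\sum_{\mathcal A}\sqrt{L_{\mathcal A}}\Big)^2.\tag{4}$$
Equation 4 is a substitution and does not assume that these noise scales are optimal.

## 7 Accuracy of QuerySmasher

The theorem places two conditions on the competitor. The first concerns its strategy queries.

**Definition 2** ([6]). A Gaussian linear mechanism *respects residual spaces* if, for some $\mathcal A$, it has the form $Bx_{\mathcal A}+N(0,\Sigma)$ and the rows of $B$ lie in the row space of
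$$\bigotimes_{i\in\mathcal A}\Big(I_{d_i}-\tfrac1{d_i}\mathbf 1_{d_i}\mathbf 1_{d_i}^\top\Big).$$
Here $\mathbf 1_d$ is the all-ones column vector, and the empty product is $[1]$. We fix one such $\mathcal A$ and call it the *label* of the mechanism.

**Example 1.** If each $f_i$ sums to zero, then $\prod_{i\in\mathcal A}f_i(r_i)$ is an admissible strategy query with label $\mathcal A$. RP and RP+ use queries of this form. WFF uses the real and imaginary parts of such products, with each $f_i$ a nontrivial Fourier character.

The second condition concerns the budget. He et al. check that RP, RP+, and WFF satisfy it too.

**Definition 3** ([6]). A matrix mechanism with budget $\beta$ is *splittable* if the individual privacy costs of its Gaussian linear mechanisms sum to $\beta$.

We need just one fact about residual spaces.

**Lemma 1.** *If $b$ is a strategy query of a mechanism with label $\mathcal S$, then $P_{\mathcal S}b=b$, and $P_{\mathcal A}b=0$ for every $\mathcal A\ne\mathcal S$.*

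*Proof.* For $i\in\mathcal S$ we have $E_ib=0$, because the rows of the $i$-th factor in Definition 2 sum to zero. For $i\notin\mathcal S$ we have $E_ib=b$, because $b$ does not depend on attribute $i$. So the $i$-th factor of $P_{\mathcal A}$ fixes $b$ if $i$ belongs to both or neither of $\mathcal A$ and $\mathcal S$, and sends $b$ to zero otherwise. ∎

**Theorem 1** (He et al. [6]). *Fix a workload and a budget $\beta>0$. Let **Compete** be a splittable matrix mechanism that can answer the workload and whose Gaussian linear mechanisms all respect residual spaces.*

1. *The error of **Compete** on the workload is the sum of its errors on the subworkloads.*
2. *For each $\mathcal A$, its mechanisms on $x_{\mathcal A}$ give a feasible solution of Program 3. Precisely, let $G_{\mathcal A}$ be the sum of the cost matrices of the mechanisms with label $\mathcal A$, and let $c_{\mathcal A}$ be its largest diagonal entry. Then $V_{\mathcal A}=G_{\mathcal A}/c_{\mathcal A}$ is feasible, where $V_{\mathcal A}=0$ if $c_{\mathcal A}=0$.*
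3. *If QuerySmasher solves each Program 3 optimally, then* $\mathrm{Err}(\text{QuerySmasher})\le\mathrm{Err}(\textbf{Compete})$.

*Proof.* Multiply the output of each mechanism by its $\Sigma^{-1/2}$. This invertible change preserves labels, cost matrices, and the set of linear estimates. After stacking the mechanisms by label, **Compete** observes independent vectors
$$z_{\mathcal A}=B_{\mathcal A}x_{\mathcal A}+N(0,I),\qquad B_{\mathcal A}^\top B_{\mathcal A}=G_{\mathcal A}.$$
For an unused label, take $B_{\mathcal A}$ to be a zero row.

Write its estimate of a workload query $q$ as $\sum_{\mathcal S}u^q_{\mathcal S}z_{\mathcal S}$. The variance is $\sum_{\mathcal S}\|u^q_{\mathcal S}\|^2$, so
$$\mathrm{Err}(\textbf{Compete})=\sum_{\mathcal A}e_{\mathcal A},\qquad\text{where }e_{\mathcal A}=\sum_qw_q\|u^q_{\mathcal A}\|^2.\tag{5}$$
Unbiasedness says that $q=\sum_{\mathcal S}u^q_{\mathcal S}B_{\mathcal S}$. Applying $P_{\mathcal A}$ and Lemma 1 gives
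$$q_{\Rightarrow\mathcal A}=u^q_{\mathcal A}B_{\mathcal A}.\tag{6}$$

**Step 1: the error splits.** By Equation 6, $u^q_{\mathcal A}z_{\mathcal A}$ is an unbiased estimate of $q_{\Rightarrow\mathcal A}$. Let $\sum_{\mathcal S}v_{\mathcal S}z_{\mathcal S}$ be any other. Then $u^q_{\mathcal A}B_{\mathcal A}=\sum_{\mathcal S}v_{\mathcal S}B_{\mathcal S}$, and applying $P_{\mathcal A}$ gives $u^q_{\mathcal A}B_{\mathcal A}=v_{\mathcal A}B_{\mathcal A}$. Replacing $u^q_{\mathcal A}$ by $v_{\mathcal A}$ therefore leaves the estimate of $q$ unbiased. That estimate had minimum variance, so
$$\|u^q_{\mathcal A}\|^2\le\|v_{\mathcal A}\|^2\le\sum_{\mathcal S}\|v_{\mathcal S}\|^2.$$
Thus **Compete** answers $q_{\Rightarrow\mathcal A}$ with variance exactly $\|u^q_{\mathcal A}\|^2$. Its error on the subworkload is $e_{\mathcal A}$, and Equation 5 is the first claim.

**Step 2: feasibility.** The matrix $V_{\mathcal A}$ is positive semidefinite with diagonal entries at most 1. It has the same row space as $B_{\mathcal A}$, which contains every $q_{\Rightarrow\mathcal A}$ by Equation 6. This is the second claim.

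**Step 3: comparison.** The matrix $\Pi=B_{\mathcal A}G_{\mathcal A}^\dagger B_{\mathcal A}^\top$ is symmetric, and $\Pi^2=\Pi$ because $G^\dagger GG^\dagger=G^\dagger$. So $\Pi$ is an orthogonal projection. Since $V_{\mathcal A}^\dagger=c_{\mathcal A}G_{\mathcal A}^\dagger$ (also when $c_{\mathcal A}=0$), evaluating Program 3 at $V_{\mathcal A}$ and using Equation 6 gives
$$L_{\mathcal A}\le c_{\mathcal A}\sum_qw_q\,u^q_{\mathcal A}\,\Pi\,(u^q_{\mathcal A})^\top\le c_{\mathcal A}e_{\mathcal A}.$$
Each $c_{\mathcal A}$ is at most the sum of the privacy costs of the mechanisms with label $\mathcal A$, so splittability gives $\sum_{\mathcal A}c_{\mathcal A}\le\beta$. By Equation 4 and Cauchy–Schwarz,
$$\mathrm{Err}(\text{QuerySmasher})\le\frac1\beta\Big(\sum_{\mathcal A}\sqrt{c_{\mathcal A}e_{\mathcal A}}\Big)^2\le\frac1\beta\Big(\sum_{\mathcal A}c_{\mathcal A}\Big)\Big(\sum_{\mathcal A}e_{\mathcal A}\Big)\le\mathrm{Err}(\textbf{Compete}).\qquad∎$$

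We have interpreted the theorem as its proof in [6] does. Two broader readings are also covered.

- In the second claim, one could also count the mechanisms whose labels are proper subsets of $\mathcal A$, since they too can be run from $x_{\mathcal A}$. This only appends rows to $B_{\mathcal A}$ before normalizing, so Step 2 still applies.
- **Compete** could use unbiased linear estimates that do not have minimum variance. Only Step 1 uses minimality, so the second and third claims are unaffected. The first claim is then Equation 5, with each subquery answered by the part $u^q_{\mathcal A}z_{\mathcal A}$ of its parent's estimate.

## 8 Examples

Both hypotheses are needed for the third claim. In this section, all weights are 1 and $\beta=1$.

We first solve Program 3 for a subworkload with a single nonzero subquery $p$. Its value is $M^2$, where $M=\max_j|p[j]|$. The choice $V=p^\top p/M^2$ attains this value. Conversely, for any feasible $V$ we can write $p=yV$, and then
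$$p[j]^2\le(yVy^\top)\,V[j,j]\le pV^\dagger p^\top.$$

### 8.1 Dropping the Residual Condition

Take one attribute with three values and the single query $q=(1,1,0)$. Its subqueries are $2/3$ and $(1/3,1/3,-2/3)$. By Equation 4, QuerySmasher has error $(2/3+2/3)^2=16/9$.

Measuring $q$ directly with unit variance has privacy cost 1 and error 1. This competitor is splittable, but it does not respect residual spaces.

### 8.2 Dropping Splittability

Take $d_1=4$ and $d_2=2$. Let $q_1(r)=f(r_1)$ and $q_2(r)=g(r_1)h(r_2)$, where
$$f=(1,-1,0,0),\qquad g=(0,0,1,-1),\qquad h=(1,-1).$$
Each query is its own only nonzero subquery, on $\{1\}$ and $\{1,2\}$ respectively. QuerySmasher therefore has error $(1+1)^2=4$.

Measuring both queries with unit variance respects residual spaces and has error 2. The joint privacy cost is $\max_r\big(q_1(r)^2+q_2(r)^2\big)=1$, which meets the budget. The individual costs sum to 2, so this competitor is not splittable.

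## 9 Conclusions and Future Work

We have proved the accuracy theorem for QuerySmasher without computing the competitor's reconstruction. Unbiasedness alone gives a factorization of every subworkload, and Cauchy–Schwarz combines the resulting bounds. The examples suggest two directions for further work: adapting the decomposition to the workload, and accounting jointly for subworkloads whose privacy costs peak at different records.

## Appendix A: Variations of the Query Decomposition

For each attribute $i$, fix a probability distribution $\pi_i$ that does not depend on the data, and let $E_i$ average with respect to $\pi_i$. This gives one of the decompositions covered by [8]. Define the subqueries by Equation 2 and run the rest of Section 6 unchanged. Say that a mechanism has label $\mathcal S$ if each of its strategy queries $b$ satisfies
$$E_ib=0\ \text{ for }i\in\mathcal S,\qquad E_ib=b\ \text{ for }i\notin\mathcal S.$$

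Strategy queries with different labels need no longer be orthogonal in the standard inner product. However, these two relations are all that Lemma 1 uses, so Theorem 1 and its proof hold verbatim for the modified algorithm and class of competitors. The modified algorithm is still unbiased, because
$$\sum_{\mathcal A}P_{\mathcal A}=\prod_i\big((I-E_i)+E_i\big)=I.$$

The choice of averages can lower the error. For the query $q=(1,1,0)$ of Section 8.1, take $\pi_1=(1/4,1/4,1/2)$. The subqueries become $1/2$ and $(1/2,1/2,-1/2)$, and the error falls from $16/9$ to $1$.
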